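# Maximal Abstract Monotonicity on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone operators $A:\mathbb Z^n\to2^{\mathbb Z^n}$ that are maximal among such operators. For $n\le2$ we prove that each of them has exactly one maximal monotone extension to $\mathbb R^n$, and that its Fitzpatrick function majorizes the duality product at all real points. For every $n\ge3$ both statements fail, the second by an arbitrarily large amount. The main tool is an integral version of Brehm's extension theorem in the plane. Finally, for $n=2$ we show that the range of $A+I$ has at least $\frac1{13}\log R$ points in the disc of radius $R$ for all large $R$, and we give an operator for which it has only $O(\log R)$ points.

**Key words:** Abstract monotonicity, Maximal monotone operator, Fitzpatrick function, Minty's theorem, Lattice polygon, Piecewise isometry.

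**Mathematics Subject Classification:** 47H05, 47H09, 52A01, 52B20.

## 1 Introduction

Maximal monotone operators on $\mathbb R^n$ have two basic properties. By Minty's theorem [8], $A+I$ is surjective. By Fitzpatrick's theorem [3], the convex function $\varphi_A$ majorizes the duality product.

Eberhard and Mohebi [2] and Mohebi, Martínez-Legaz and Rocco [9] carried this theory over to groups paired with groups of additive functions. The first example in [9] is $\mathbb Z$ paired with itself. For $\mathbb Z^n$ paired with itself, their theory gives Fitzpatrick's inequality at integer points. It also gives the surjectivity of $A+I$, provided that an additivity constraint qualification holds [9, Theorem 4.3].

We ask what maximality on $\mathbb Z^n$ implies without any qualification. If no integer point can be added to the graph of $A$, does $A$ determine a maximal monotone operator on $\mathbb R^n$? And how small can the range of $A+I$ be?

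For $n=1$ the graph is a staircase, and both questions are easy. For $n=2$ the range of $A+I$ can have as few as $O(\log R)$ points in the disc of radius $R$, and no smaller order is possible. Even so, $A$ always has a unique maximal monotone extension to $\mathbb R^2$. From $n=3$ on, uniqueness can fail, already for operators whose domain is the vertex set of a three-dimensional cube.

Operators with a unique maximal monotone extension were studied by Martínez-Legaz and Svaiter [6]; see also [4]. The passage from Fitzpatrick's inequality to uniqueness comes from there. Our task is to obtain that inequality at real points from a hypothesis on integer points. Discrete convex analysis [10] has integrality theorems for subdifferentials of special classes of functions, but our operators need not be cyclically monotone.

The closest extension result is due to Brehm [1]: a nonexpansive map from a finite subset of $\mathbb R^n$ into $\mathbb R^n$ extends to a piecewise isometry. Osinenko [11] showed that for rational data in the plane the construction can be carried out with algebraic numbers. By a different argument, we show that for integer data in the plane half-integer vertices suffice, however many points are given.

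Section 2 fixes the notation. Section 3 treats operators on $\mathbb Z^2$ with finite domain. Section 4 determines the dimensions in which the extension is unique, and Section 5 deals with the range of $A+I$.

## 2 Preliminaries

Let $K:=\mathbb Z^n\times\mathbb Z^n$. For $z=(x,y)$ and $z'=(x',y')$ in $\mathbb R^n\times\mathbb R^n$, put
$$q(z):=\langle x,y\rangle,\qquad \langle z,z'\rangle_*:=\langle x,y'\rangle+\langle x',y\rangle,\qquad \pi(z):=x+y.$$
Thus $q(z-z')=q(z)+q(z')-\langle z,z'\rangle_*$. The norm $|\cdot|$ is Euclidean, and $B_R$ is the closed ball of radius $R$ about $0$.

We identify an operator $A$ with its graph $S$, so that $\pi(S)$ is the range of $A+I$. Define
$$\varphi_S(z):=\sup_{s\in S}\,[\langle z,s\rangle_*-q(s)],\qquad \rho_S(z):=q(z)-\varphi_S(z)=\inf_{s\in S}q(z-s),$$
and $S^\mu:=\{z\in\mathbb R^{2n}:\rho_S(z)\ge0\}$. The set $S$ is monotone if $S\subseteq S^\mu$, and maximal monotone if $S=S^\mu$. We call $S$ *$\mathbb Z$-maximal* if $S=S^\mu\cap K$. This is maximal $L$-monotonicity in the sense of [9] for $X=L=\mathbb Z^n$.

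**Example 2.1.** For $n=1$ the $\mathbb Z$-maximal sets are the maximal chains of $\mathbb Z^2$, that is, the doubly infinite paths with steps $(1,0)$ and $(0,1)$. In particular the identity of $\mathbb Z$ is not $\mathbb Z$-maximal, contrary to [9, Example 4.2], since $(0,1)$ can be added to its graph.

We use two known results, together with the classical theorems of Pick and Kronecker.

**Lemma 2.1.** [8]. *A monotone set $M\subseteq\mathbb R^{2n}$ is maximal monotone if and only if $\pi(M)=\mathbb R^n$. On every monotone set, $|z-z'|\le|\pi(z)-\pi(z')|\le\sqrt2\,|z-z'|$.*

**Lemma 2.2.** [7]. *The convex hull of the integer points of a rational polyhedron is a rational polyhedron.*

A vector $d$ is *null* if $q(d)=0$. A set is *null* if all differences of its points are null. The affine hull of a null set is null, and every function $q(\cdot-z)$ is affine on it. Let $\Sigma(S)$ be the union of the convex hulls of the null subsets of $S$.

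**Lemma 2.3.** *Let $S$ be $\mathbb Z$-maximal.*

(i) *$\Sigma(S)$ is monotone and $\Sigma(S)\cap K=S$.*

(ii) *Let $f\in S$ and $e\in K$ with $q(e)\ge0$. If $\langle e,s-f\rangle_*\le0$ for all $s\in S$, then $f+ke\in S$ for all $k\in\mathbb N$.*

*Proof:* For convex combinations of two null subsets of $S$ we have
$$q\Big(\sum_i\lambda_is_i-\sum_j\lambda'_js'_j\Big)=\sum_{i,j}\lambda_i\lambda'_j\,q(s_i-s'_j)\ge0,$$
which gives (i). Assertion (ii) follows from $q(f+ke-s)=q(f-s)+k^2q(e)-k\langle e,s-f\rangle_*$. ■

**Lemma 2.4.** *Every non-empty finite monotone set $F\subseteq K$ is contained in a $\mathbb Z$-maximal set whose domain lies in $P:=\operatorname{conv}\operatorname{dom}F$.*

*Proof:* Let $S\supseteq F$ be maximal among the monotone subsets of $K$ with domain in $P$. Let $z=(x,y)$ with $x\notin P$. There are $\eta\in\mathbb Z^n$ and $f=(x_0,y_0)\in F$ with $\langle x,\eta\rangle>\langle x_0,\eta\rangle=\max_P\langle\cdot,\eta\rangle$. As in Lemma 2.3(ii), the points $f_k:=f+k(0,\eta)$ lie in $S^\mu$, hence in $S$. Since $q(z-f_k)\to-\infty$, we have $z\notin S^\mu$. ■

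For $n=2$ we use the coordinates $(\alpha,\beta,\delta,t):=(x_1,y_1,x_2,y_2)$. We also regard $z$ as a matrix:
$$z=\begin{pmatrix}\alpha&-t\\ \delta&\beta\end{pmatrix},\qquad q(z)=\det z=\alpha\beta+\delta t.$$
The non-zero null vectors are the rank one matrices $ab^T$. Each lies in exactly two null planes through $0$, obtained by varying $a$ or by varying $b$. These planes are rational if the vector is.

A *symmetry* is an affine map of $\mathbb R^4$ that maps $K$ onto $K$ and preserves $q(z-z')$. Examples are integer translations, transposition, and $z\mapsto UzV$ with $U,V\in GL_2(\mathbb Z)$ and $\det U=\det V$. A linear symmetry can therefore take any primitive null vector of $K$ to $(0,0,0,1)$, or any rational null plane through $0$ to $\{x=0\}$.

**Remark 2.1.** In a rational plane, a triangle with integer vertices contains an integer point at lattice distance one from any prescribed side. Indeed, for $k\ge1$ the triangle with vertices $(0,0),(1,0),(j,k)$ contains $(\lceil j/k\rceil,1)$.

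## 3 An Integral Extension Result

In this section $n=2$. We first show that, under mild hypotheses, a null segment of a $\mathbb Z$-maximal set has a null triangle on each side.

**Lemma 3.1.** *Let $\{0,r_1,r_2\}\subseteq K$ be monotone, where $r_i=(\alpha_i,\beta_i,\delta_i,t_i)$ and $\delta_i>0$. If $q(r_1)<\beta_1$ and $q(r_2)<\alpha_2$, then one of $r_1,r_2$ satisfies*
$$\alpha\ge1,\qquad\beta\ge1,\qquad(\alpha-1)(\beta-1)+\delta t<0.$$

*Proof:* We have $\beta_1,\alpha_2\ge1$, and $(\alpha-1)(\beta-1)+\delta t=q-\alpha-\beta+1$. So $r_1$ has the required properties if $\alpha_1\ge1$, and $r_2$ has them if $\beta_2\ge1$. Suppose that $\alpha_1,\beta_2\le0$. Then $q(r_i)\ge0$ forces $t_i\ge0$, and hence
$$\langle r_1,r_2\rangle_*=\alpha_1\beta_2+\alpha_2\beta_1+\delta_1t_2+\delta_2t_1\ge\alpha_2\beta_1\ge\alpha_2+\beta_1-1>q(r_1)+q(r_2).$$
This contradicts $q(r_1-r_2)\ge0$. ■

A triangle with vertices in $K$ is *unimodular* if it contains no other point of $K$.

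**Lemma 3.2.** *Let $S$ be $\mathbb Z$-maximal. Assume that $\operatorname{dom}S$ is finite or that $S$ contains no infinite arithmetic progression. Let $f,f+e\in S$, where $e$ is primitive and null. Then the segment from $f$ to $f+e$ is a side of two unimodular null triangles with vertices in $S$, whose images under $\pi$ lie on opposite sides of its image.*

*Proof:* Let $f=0$. Suppose that $\langle e,\cdot\rangle_*$ does not take both signs on $S$. By Lemma 2.3(ii), $S$ contains a progression with difference $\pm e$. So $\operatorname{dom}S$ is finite and $e=(0,\eta)$. In this case we exchange the endpoints if necessary to get $\langle e,\cdot\rangle_*\ge0$ on $S$, and we normalize $e$ by a symmetry $(x,y)\mapsto(Ux,U^{-T}y)$, which keeps the domain finite.

We may therefore assume that $e=(0,0,0,1)$ and that one of the following holds:

(a) $\delta$ takes both signs on $S$;

(b) $\delta\ge0$ on $S$ and $\alpha$ is bounded on $S$.

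Put $g_k:=(1,0,0,k)$ and $g'_k:=(0,1,0,k)$ for $k\in\mathbb Z$. It suffices to show that $S$ contains one of these points. Indeed, changing the signs of $\alpha$ and $\beta$ then gives a point $(-1,0,0,j)$ or $(0,-1,0,j)$ of $S$. The two resulting triangles meet only in their common side, and $\pi$ is injective on $\Sigma(S)$.

Suppose that $S$ contains no $g_k$ and no $g'_k$. Say that $s$ *excludes* $z$ if $q(s-z)<0$. Each of our points is excluded by some $s=(\alpha,\beta,\delta,t)\in S$, and
$$q(s-g_k)=q(s)-\beta-k\delta,\qquad q(s-g'_k)=q(s)-\alpha-k\delta.\tag{3.1}$$

If $s$ excludes $g_k$ and $\delta=0$, then $0\le\alpha\beta<\beta$, so $\alpha=0$ and $\beta\ge1$. By Remark 2.1 the null triangle with vertices $0,e,s$ contains some $g'_j$, which then belongs to $S$. This is impossible. The same argument applies to $g'_k$. Thus all excluding points have $\delta\ne0$.

In case (b), formula (3.1) now shows that nothing excludes $g'_k$ for $k\le-\max_S|\alpha|$, a contradiction.

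Consider case (a). The indices $k$ for which $g_k$ is excluded by a point with $\delta>0$ form a non-empty set that is closed upwards. Those for which it is excluded by a point with $\delta<0$ form a non-empty set that is closed downwards. The two sets cover $\mathbb Z$. Hence some $k$ lies in the second set while $k+1$ lies in the first. The symmetry
$$(\alpha,\beta,\delta,t)\mapsto(\alpha,\beta+k\delta,\delta,t-k\alpha)$$
fixes $e$ and every $g'_j$, and sends $g_j$ to $g_{j-k}$. Using it and its analogue for the $g'_j$, we may assume that $g_1,g'_1$ are excluded by points with $\delta>0$, and $g_0,g'_0$ by points with $\delta<0$.

Apply Lemma 3.1 to the first two excluding points, translated by $-e$. Apply it also to the last two, with the signs of $\delta$ and $t$ changed. We obtain $s,s'\in S$ with $\alpha,\beta,\alpha',\beta'\ge1$, $\delta>0>\delta'$, and
$$(\alpha-1)(\beta-1)<\delta(1-t),\qquad(\alpha'-1)(\beta'-1)<|\delta'|\,t'.$$
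In particular $t\le0$ and $t'\ge1$. Therefore
$$(\alpha-\alpha')(\beta-\beta')\le(\alpha-1)(\beta-1)+(\alpha'-1)(\beta'-1)<(\delta-\delta')(t'-t).$$
This says that $q(s-s')<0$, a contradiction. ■

**Theorem 3.1.** *Let $n=2$ and let $S$ be $\mathbb Z$-maximal with finite domain. Then $\Sigma(S)$ is maximal monotone in $\mathbb R^4$. It is a finite union of two-dimensional null polyhedra, each of which is the convex hull of its integer points.*

*Proof:* For $x,x'\in\operatorname{dom}S$ put $c(x,x'):=\max_{y'\in S(x')}\langle x-x',y'\rangle$. This is a finite integer by monotonicity. By maximality,
$$S(x)=\{y\in\mathbb Z^2:\langle x-x',y\rangle\ge c(x,x')\ \ \forall x'\in\operatorname{dom}S\}.$$
So $\operatorname{conv}S(x)$ is a rational polyhedron by Lemma 2.2. Since $q(z-\cdot)$ is affine on $\{x\}\times\mathbb R^2$, the set $S^\mu$ is defined by finitely many inequalities $q(z-p)\ge0$ and $\langle z-p,d\rangle_*\le0$ with rational $p,d$. On a rational null affine plane $H$ these inequalities are affine. By Lemma 2.2 again, $Q_H:=\operatorname{conv}(S\cap H)$ is a polyhedron.

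We claim that each null set $T\subseteq S$ lies in one of finitely many such planes. If $(x,y),(x',y')\in T$, then
$$\langle x-x',y\rangle=\langle x-x',y'\rangle=c(x,x').\tag{3.2}$$
If $\operatorname{dom}T=\{x\}$, then $T\subseteq\{x\}\times\mathbb R^2$. If $\operatorname{dom}T$ spans a line $\ell$ and contains $x\ne x'$, then $T\subseteq\ell\times\{y:\langle x-x',y\rangle=c(x,x')\}$. If $\operatorname{dom}T$ is not collinear, then (3.2) determines $T$ from $\operatorname{dom}T$. This proves the claim, and so $\Sigma(S)$ is a finite union of sets $Q_H$.

Let $W$ be the union of the sets $\pi(Q_H)$ with $\dim Q_H=2$. It is closed. It has interior points, because Lemma 2.3(ii) shows that $\operatorname{conv}S(x)$ is two-dimensional when $x$ is a vertex of $\operatorname{conv}\operatorname{dom}S$.

Suppose that $W\ne\mathbb R^2$. Then the boundary of $W$ separates the plane and is uncountable. It therefore contains a point $\pi(z)$, where $z\notin K$ lies on an edge of some $Q_H$. That edge is the convex hull of its integer points, so $z$ lies strictly between two consecutive ones. Lemma 3.2 shows that $\pi(z)$ is interior to $W$, a contradiction.

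Hence $W=\mathbb R^2$. Lemma 2.1 gives maximality. Since $\pi$ is injective on $\Sigma(S)$, the two-dimensional $Q_H$ cover $\Sigma(S)$. ■

The usual correspondence between monotone and nonexpansive maps gives the following form of Brehm's theorem.

**Corollary 3.1.** *Every nonexpansive map $g$ from a non-empty finite subset of $\mathbb Z^2$ into $\mathbb Z^2$ has a nonexpansive extension $G:\mathbb R^2\to\mathbb R^2$ with the following property. The plane is tiled by finitely many convex polygons, possibly unbounded, on each of which $G$ is an isometry. Each polygon is the convex hull of points $u\in\frac12\mathbb Z^2$ with $G(u)\in\frac12\mathbb Z^2$.*

*Proof:* Since $q(u+v,u-v)=|u|^2-|v|^2$, the points $(u+g(u),u-g(u))$ form a finite monotone subset of $K$. Extend it to $S$ by Lemma 2.4. By Theorem 3.1, the set $\{(\frac{x+y}2,\frac{x-y}2):(x,y)\in\Sigma(S)\}$ is the graph of the required map. ■

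## 4 Necessary and Sufficient Conditions for Unique Extension

We now remove the finiteness assumption by approximation. The next lemma controls the directions in which points of the approximating sets can escape to infinity.

**Lemma 4.1.** *Let $n=2$, let $S$ be $\mathbb Z$-maximal with $0\in S$, and let $w$ be an interior point of*
$$C:=\{z:\langle z,s\rangle_*\le q(s)\ \ \forall s\in S\}.$$

(i) *If $e\in S$ is a non-zero null vector, then $\langle e,w\rangle_*<0$.*

(ii) *If $d\ne0$ lies in a rational null plane through $0$ and $\langle d,\cdot\rangle_*\le0$ on $S$, then $\langle d,w\rangle_*<0$.*

*Proof:* (i) The non-zero functional $\langle e,\cdot\rangle_*$ is non-positive on $C$.

(ii) By a linear symmetry we may assume that $d=(0,\eta)$. Then $\eta$ belongs to the convex cone
$$\Gamma:=\{\eta':\langle x,\eta'\rangle\le0\ \ \forall x\in\operatorname{dom}S\}.$$
For integer $\eta'\in\Gamma$, Lemma 2.3(ii) gives $(0,\eta')\in S$, so $\langle(0,\eta'),\cdot\rangle_*\le0$ on $C$. This proves (ii) if $\eta$ is a limit of rational points of $\Gamma$. In the remaining case $\eta$ has irrational slope and $\Gamma\subseteq\mathbb R\eta$.

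In that case no $\langle\cdot,\eta'\rangle$ with $\eta'\notin\mathbb R\eta$ is bounded above on $\operatorname{dom}S$. Otherwise only finitely many $x\in\operatorname{dom}S$ would satisfy $\langle x,\eta+\eta'\rangle>0$. Each of them has $\langle x,\eta\rangle<0$, so $\eta+\varepsilon\eta'$ would lie in $\Gamma$ for small $\varepsilon>0$. It follows that the closed convex hull of $\operatorname{dom}S$ contains the line $\eta^\perp$.

Suppose that $\langle d,w\rangle_*\ge0$. Moving $w$ slightly, we may assume that $\langle d,w\rangle_*>0$. The convex set $D:=\operatorname{dom}\varphi_S$ contains $S$ and $C$. Hence the projection of $\operatorname{int}D$ to the first factor contains the strip $0<\langle x,\eta\rangle<\langle d,w\rangle_*$. This strip contains a point $x\in\mathbb Z^2$.

Since $\rho_S$ is continuous on $\operatorname{int}D$, the function $\rho_S(x,\cdot)$ is bounded below on some disc $B$. Moreover,
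$$\rho_S(x,y+\lambda\eta)\ge\rho_S(x,y)+\lambda\langle x,\eta\rangle\qquad(\lambda\ge0).$$
By Kronecker's theorem, $B+\lambda\eta$ meets $\mathbb Z^2$ for arbitrarily large $\lambda$. Maximality then gives $x\in\operatorname{dom}S$, which contradicts $\langle x,\eta\rangle>0$. ■

**Theorem 4.1.** *If $n\le2$ and $S$ is $\mathbb Z$-maximal, then $\varphi_S\ge q$ on $\mathbb R^{2n}$.*

*Proof:* We must show that $\rho_S\le0$. Let $n=1$ and $z\in\mathbb R^2$. By Example 2.1, some step of the staircase contains a point $z'$ with $\pi(z')=\pi(z)$. Then $q(z-z')\le0$. Since $q(z-\cdot)$ is affine on that step, it is non-positive at one of its endpoints.

From now on let $n=2$ and $0\in S$.

*Step 1: the degenerate case.* Let $E$ be the rational subspace of all $z$ such that $\langle z,\cdot\rangle_*=0$ on $S$. If $e\in E\cap K$ and $q(e)\ge0$, then $e\in S$ by Lemma 2.3(ii), and so $2q(e)=\langle e,e\rangle_*=0$. Thus $q\le0$ on $E$. The null vectors of $E$ are therefore the kernel of the form $\langle\cdot,\cdot\rangle_*$ on $E$, which is a rational subspace.

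If this kernel is non-zero, we may assume that it contains $(0,0,0,1)$. Then
$$S=\{(\alpha,\beta,0,t):(\alpha,\beta)\in S_1,\ t\in\mathbb Z\}$$
for a $\mathbb Z$-maximal set $S_1\subseteq\mathbb Z\times\mathbb Z$. So $\rho_S=-\infty$ where $\delta\ne0$, and $\rho_S=\rho_{S_1}(\alpha,\beta)\le0$ where $\delta=0$. We may thus assume that
$$\langle d,\cdot\rangle_*\text{ is non-constant on }S\text{ for every null vector }d\ne0.\tag{4.1}$$
Then $\mathbb R^4=E\oplus\operatorname{span}S$. Hence $D:=\operatorname{dom}\varphi_S$, which contains $E+\operatorname{conv}S$, has interior points.

*Step 2: normalization.* Suppose that $\rho_S(z)>0$ for some $z$. Since $\varphi_S$ is convex and $q$ is continuous, we may take $z\in\operatorname{int}D$. Choose $r,M$ with $\varphi_S\le M$ on $z+B_{2r}$. Then
$$\langle\cdot,s\rangle_*-q(s)\le M-r|s|\quad\text{on }z+B_r\qquad(s\in S).$$
As $\varphi_S\ge0$, only finitely many $s$ contribute to $\varphi_S$ on this ball. So there are $f\in S$ and a non-empty open set on which $\rho_S=q(\cdot-f)>0$.

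Translate $f$ to $0$. The open set then lies in $C\cap\{q>0\}$, with $C$ as in Lemma 4.1. Choose a rational point $w$ in it. By the Smith normal form we may assume that $w=(w_1,w_2,0,0)$ with $w_1,w_2>0$.

*Step 3: approximation.* Let $F_k\ni0$ be finite sets increasing to $S$. By Lemma 2.4, choose $\mathbb Z$-maximal sets $S_k\supseteq F_k$ with finite domains, and put $\Sigma_k:=\Sigma(S_k)$. By Theorem 3.1, $\Sigma_k$ is maximal monotone, and $q$ vanishes on a neighbourhood of $0$ in $\Sigma_k$.

Apply Lemma 2.1 after the change $(\alpha,\beta)\mapsto(\lambda\alpha,\beta/\lambda)$ with $\lambda=\sqrt{w_2/w_1}$. It shows that
$$z\mapsto(\langle z,w\rangle_*,\ \delta+t)=(w_2\alpha+w_1\beta,\ \delta+t)$$
is a homeomorphism of $\Sigma_k$ onto $\mathbb R^2$. The preimage of the right half of a small circle about $0$ is a path of non-zero null vectors. At its ends $\alpha\beta\le0$, so $\delta t\ge0$. Since $\delta+t$ has opposite signs there, $\delta\ge0$ at one end and $\delta\le0$ at the other.

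Hence $\Sigma_k$ contains a null vector $z_k\ne0$ with $\delta=0$ and $\langle z_k,w\rangle_*\ge0$. It lies in one of the rational null planes $\{\alpha=\delta=0\}$ and $\{\beta=\delta=0\}$.

*Step 4: the limit.* We pass to subsequences freely. Null vectors $e_k\in\Sigma_k$ satisfy $\langle e_k,s\rangle_*\le q(s)$ for $s\in F_k$. This has two consequences.

- If $e_k$ is a constant $e\in K$, then $e\in S$.
- If $|e_k|\to\infty$ and $e_k/|e_k|\to d$, then $d$ is null and $\langle d,\cdot\rangle_*\le0$ on $S$.

By the second fact and Lemma 4.1(ii), the sets $\Sigma_k\cap\mathbb R_+z_k$ are uniformly bounded for large $k$. Replace $z_k$ by the last point of $\Sigma_k$ on its ray. The sequence $(z_k)$ is then bounded.

Write $z_k=\sum_{i=1}^m\lambda_{ik}e_{ik}$ as a convex combination, with positive coefficients, of a null subset of $S_k$. We may take $m\le3$ independent of $k$. Since $0=q(z_k)=\sum_i\lambda_{ik}q(e_{ik})$ and $q(e_{ik})\ge0$, all $e_{ik}$ are null vectors. They are pairwise orthogonal for $\langle\cdot,\cdot\rangle_*$. None is $0$, for otherwise $z_k$ would not be last on its ray.

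We may assume that $\langle e_{1k},w\rangle_*\ge0$ for all $k$. We may also assume that each sequence $(e_{ik})_k$ is either constant or tends to infinity with a limiting direction $d_i$.

By Lemma 4.1(i) the first sequence is not constant, and $\langle d_1,w\rangle_*\ge0$. If another sequence were a constant $e$, then $d_1$ would lie in a null plane through $0$ and $e$. Such a plane is rational, which contradicts Lemma 4.1(ii). So all the sequences tend to infinity.

Divide $z_k$ by $\sum_i\lambda_{ik}|e_{ik}|$ and let $k\to\infty$. We obtain a convex combination $\sum_i\mu_id_i=0$. Each $\langle d_i,\cdot\rangle_*$ is non-positive on $S$, so those with $\mu_i>0$ vanish on $S$. This contradicts (4.1). ■

The following example shows that the restriction on $n$ is necessary. It is modelled on lattice tetrahedra that have no integer points besides their vertices but are not of minimal volume [12].

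**Example 4.1.** Let $n=3$ and let $m$ be a positive integer. Use the coordinates $X:=2x-(1,1,1)$ and $Y:=y/m$. Call $X\in\{\pm1\}^3$ even or odd according as $X_1X_2X_3$ is $1$ or $-1$. Let $\sigma_j$ change the sign of the $j$th coordinate. Let $F\subseteq K$ consist of the twelve points
$$(X,\sigma_1X),\ (X,\sigma_2X)\quad(X\text{ even}),\qquad(X,\sigma_3X)\quad(X\text{ odd}).$$
If $X,X'\in\{\pm1\}^3$ differ exactly on the index set $\Delta$, then
$$\tfrac12\langle X-X',Y-\sigma_jX'\rangle=\sum_{k\in\Delta}X_kY_k+|\Delta|-2\cdot\mathbf 1_\Delta(j).\tag{4.2}$$
For $Y=\sigma_iX$ this equals $2(|\Delta|-\mathbf 1_\Delta(i)-\mathbf 1_\Delta(j))$, which is negative only if $\Delta=\{i\}=\{j\}$. That cannot happen in $F$, because $X$ and $X'$ would have opposite parities. So $F$ is monotone.

By Lemma 2.4, $F$ lies in a $\mathbb Z$-maximal set $S$ with domain $\{0,1\}^3$. For a point of $S$ put $P_k:=X_kY_k$. By (4.2), every $P_k\ge-1$. Also by (4.2), $P_3\ge1$ and $P_1+P_2\ge0$ if $X$ is even, while $P_1,P_2\ge1$ if $X$ is odd. In both cases
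$$\langle X,Y\rangle\ge1,\qquad|Y_1|\le\langle X,Y\rangle+2\le3\langle X,Y\rangle.\tag{4.3}$$

In the original coordinates let $z_0:=((\frac12,\frac12,\frac12),0)$. For $s\in S$ we have $q(s-z_0)=\frac m2\langle X,Y\rangle$, and therefore
$$\varphi_S(z_0)=q(z_0)-m/2.$$
With $e_1=(1,0,0)$, put $z:=z_0+(e_1/6,0)$ and $z':=z_0+(0,e_1)$. By (4.3) both lie in $S^\mu$, but $q(z-z')=-1/6$. So $S\cup\{z\}$ and $S\cup\{z'\}$ have no maximal monotone extension in common.

For $n>3$, append zeros to all these points before applying Lemma 2.4. The additional $y$-coordinates of $S$ enter none of the computations.

**Theorem 4.2.** *For a positive integer $n$ the following assertions are equivalent:*

(1) *$n\le2$.*

(2) *$\varphi_S\ge q$ on $\mathbb R^{2n}$ for every $\mathbb Z$-maximal $S$.*

(3) *There is a constant $c$ such that $\varphi_S\ge q-c$ on $\mathbb R^{2n}$ for every $\mathbb Z$-maximal $S$.*

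(4) *Every $\mathbb Z$-maximal $S$ is contained in exactly one maximal monotone subset of $\mathbb R^{2n}$.*

*When they hold, the extension in (4) is $S^\mu$.*

*Proof:* Theorem 4.1 gives (1) $\Rightarrow$ (2), and (2) $\Rightarrow$ (3) is clear. By Example 4.1, each of (3) and (4) implies (1).

Assume (2) and let $z,z'\in S^\mu$. By convexity,
$$q\Big(\frac{z+z'}2\Big)\le\varphi_S\Big(\frac{z+z'}2\Big)\le\frac{q(z)+q(z')}2,$$
that is, $q(z-z')\ge0$. So $S^\mu$ is monotone. It contains every monotone extension of $S$, which proves (4). ■

We obtain a surjectivity criterion that needs no constraint qualification.

**Corollary 4.1.** *Let $n\le2$, let $S\subseteq K$ be non-empty and monotone, and put $\hat S:=(S^\mu)^\mu$. Then $S$ is $\mathbb Z$-maximal if and only if $\hat S\cap K=S$ and $\pi(\hat S)=\mathbb R^n$.*

*Proof:* If $S$ is $\mathbb Z$-maximal, then $S^\mu$ is maximal monotone. So $\hat S=S^\mu$, and Lemma 2.1 applies. Conversely, $\hat S\subseteq S^\mu=\hat S^\mu$, so $\hat S$ is monotone. If $\pi(\hat S)=\mathbb R^n$, then $\hat S$ is maximal monotone and equals $S^\mu$. Hence $S^\mu\cap K=S$. ■

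## 5 The Size of the Range of $A+I$

In this section $n=2$ and $S$ is $\mathbb Z$-maximal. A *face* is a two-dimensional set $\operatorname{conv}(S\cap H)$, where $H$ is a null affine plane. By Lemmas 2.1 and 2.3, the integer points of a face belong to $S$, and the images of distinct faces under $\pi$ have disjoint interiors.

A *hinge* consists of four points
$$f,\quad f+ab^T,\quad f+ab'^T,\quad f+a'b^T$$
of $S$, where $(a,a')$ and $(b,b')$ are bases of $\mathbb Z^2$. The first two points form a null triangle with each of the last two. These triangles lie in two different faces, which the hinge *joins*. The *size* of the hinge is $(|a|+|a'|)(|b|+|b'|)$.

**Lemma 5.1.** *Assume that $S$ contains no infinite arithmetic progression, and let $Q$ be a bounded face with $\nu$ integer points.*

(i) *Each side of $Q$ lies in a second face, called a neighbour of $Q$, which is joined to $Q$ by a hinge. The image of the open side is interior to the union of the images of the two faces.*

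(ii) *If $Q$ is joined to some face by a hinge of size $h$, then $\operatorname{diam}Q\le4\nu h$, and the hinges in (i) can be chosen of size at most $24\nu^2h$.*

*Proof:* After transposing if necessary, we can list the vertices $v_j$ of $Q$ cyclically so that
$$v_{j+1}-v_j=\ell_j\,ab_j^T,\qquad\Delta_j:=\det(b_j,b_{j+1})>0.$$
Here $a$ and the $b_j$ are primitive, the $\ell_j$ are positive integers, and $\sum_j\ell_j\le\nu$. Fix $a^*\in\mathbb Z^2$ with $\det(a,a^*)=1$, so that $q(ab^T+a^*c^T)=\det(b,c)$. An *apex* of the $j$th side is a point of $S$ of the form
$$p_j=v_j+(\varepsilon a^*+k_ja)b_j^T,\qquad\varepsilon=\pm1,\quad k_j\in\mathbb Z.$$

(i) Apply Lemma 3.2 to $v_j$ and $v_j+ab_j^T$. One of the two triangles projects to the outer side of $\pi(Q)$. It must lie in the other null plane through this side, so its third vertex is an apex $p_j$. The face in that plane contains $p_j$ and the whole side. By Remark 2.1, $Q$ contains a point $v_j+ab_j'^T$ such that $(b_j,b'_j)$ is a basis. These four points form a hinge.

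(ii) Every apex has $\varepsilon=1$, since $q(p_j-v_{j+2})=\varepsilon\ell_{j+1}\Delta_j$. Hence
$$0\le q(p_j-p_{j+1})=\det\big((k_j-\ell_j)b_j-k_{j+1}b_{j+1},\ b_j-b_{j+1}\big)=(k_{j+1}-k_j+\ell_j)\Delta_j.$$
Going round $Q$, we get $|k_i-k_j|\le\nu$ for any choice of one apex on each side.

Let the given hinge be written as above, with $f+ab'^T\in Q$. Since $\pi$ is injective on $\Sigma(S)$, the segment from $f$ to $f+ab^T$ lies on a side of $Q$, say the first. Take $a^*=\pm a'$. Then $f+a'b^T$ is an apex with $0\le k_1\le\ell_1$. So $|k_j|\le2\nu$ for all $j$.

By Pick's theorem, $Q$ has lattice area at most $\nu$. A point $f+a(\lambda b+\lambda'b')^T$ of $Q$ forms triangles of lattice areas $|\lambda'|/2$ and $|\lambda|/2$ with the segments from $f$ to $f+ab^T$ and to $f+ab'^T$. Thus $|\lambda|,|\lambda'|\le2\nu$. Every difference of two points of $Q$ is therefore $ac^T$ with $|c|\le4\nu(|b|+|b'|)$.

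This gives the bound on the diameter, and it also bounds $|b_j|$ and $|b'_j|$. The new hinges have size at most $(2\nu+1)\cdot8\nu h\le24\nu^2h$. ■

The next proof uses the familiar device of moving the sides of a lattice polygon out by one unit (see [5]).

**Lemma 5.2.** *If a face $Q\not\subseteq B_r$ has three non-collinear integer points in $B_r$, then it has an integer point $p$ with $r<|p|\le7r$.*

*Proof:* Let $P:=\operatorname{conv}(Q\cap K\cap B_r)$. Choose $p\in(Q\cap K)\setminus P$ so that $\operatorname{conv}(P\cup\{p\})$ has as few integer points as possible. By Remark 2.1 and minimality, $p$ lies at lattice distance at most one beyond each side of $P$. The centroid $c$ of the three given points lies at lattice distance at least $1/3$ inside each side. So $(p+3c)/4\in P\subseteq B_r$, which gives $|p|\le7r$. Finally, $p\notin P$ gives $|p|>r$. ■

**Theorem 5.1.** *Let $S\subseteq\mathbb Z^2\times\mathbb Z^2$ be $\mathbb Z$-maximal. Then there is $R_0$, depending on $S$, such that $\pi(S)\cap B_R$ has at least $\frac1{13}\log R$ points for all $R\ge R_0$.*

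*Proof:* Let $N(R)$ be the number of points of $S\cap B_R$. Since $\log(7\cdot216^2)<13$, by Lemma 2.1 it suffices to prove that
$$R\le C_S\,(7\cdot216^2)^{N(R)}\tag{5.1}$$
for some constant $C_S$ and all large $R$. This is clear if $S$ contains an infinite arithmetic progression, so assume that it does not.

We first find a face. Let $f\ne f'$ be points of $S$ that minimize the integer $q(f-f')$, and let $z$ be their midpoint. For all $s\in S$,
$$q(z-s)=\tfrac12q(f-s)+\tfrac12q(f'-s)-\tfrac14q(f-f')\ge\tfrac14q(f-f').$$
Theorem 4.1 forces $q(f-f')=0$. Lemmas 2.3(i) and 3.2 now give a face $Q_1$.

If some face is unbounded, (5.1) follows by iterating Lemma 5.2. So assume that all faces are bounded. Let $Q_1\subseteq B_{r_0}$, let $h_0$ be the size of a hinge joining $Q_1$ to a neighbour, and let $R\ge r_0$.

No finite non-empty family of faces contains all neighbours of its members. Otherwise, by Lemma 5.1(i), the union of their images would be a compact set with interior points and finite boundary. Since only finitely many faces lie in $B_R$, there is a chain of distinct faces $Q_1,\dots,Q_{m+1}$, each a neighbour of the preceding one, with
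$$Q_1,\dots,Q_m\subseteq B_R,\qquad Q_{m+1}\not\subseteq B_R.$$

For $i\le m$, triangulate $Q_i$ using all of its $\nu_i$ integer points. This takes at least $\nu_i-2$ triangles. The images of all these triangles have disjoint interiors. The angles of each add up to half a turn, and those at any one vertex add up to at most a full turn. Hence
$$\sum_{i\le m}(\nu_i-2)\le2N(R).$$

Put $h_i:=24\nu_i^2h_{i-1}$. Since $24\nu^2\le216^{\nu-2}$ for $\nu\ge3$, we have $h_m\le216^{2N(R)}h_0$. By Lemma 5.1(ii), $Q_i$ and $Q_{i+1}$ are joined by a hinge of size at most $h_i$, and
$$\sum_{i\le m}\operatorname{diam}Q_i\le\sum_{i\le m}h_i/18\le h_m.$$
So $Q_{m+1}$ has three non-collinear integer points in $B_r$, where $r:=r_0+2h_m$.

If $7^kr\le R$, then $k$ applications of Lemma 5.2 give $N(R)\ge k+3$. Therefore $R<7^{N(R)}r$, which proves (5.1) with $C_S=r_0+2h_0$. ■

The order $\log R$ cannot be improved.

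**Theorem 5.2.** *There is a $\mathbb Z$-maximal set $S\subseteq\mathbb Z^2\times\mathbb Z^2$ such that $\pi(S)\cap B_R$ has $O(\log R)$ points.*

*Proof:* Put $u:=x+y-(1,1)$ and $v:=x-y$. Then $K$ becomes the set of integer pairs $(u,v)$ with $u_1+v_1$ and $u_2+v_2$ odd, and
$$4q(z-z')=|u-u'|^2-|v-v'|^2.$$
Let $Tv:=(v_1-v_2,v_1+v_2)/\sqrt2$ be the rotation by $45^\circ$. Define $S$ as the set of points of $K$ satisfying
$$|v|^2\le(|u_1|-1)^2+(|u_2|-1)^2,\tag{5.2}$$
$$u-Tv\in[-1,1]^2.\tag{5.3}$$
Condition (5.2) says that $z\in F^\mu$, where $F\subseteq S$ consists of the four points with $u=(\pm1,\pm1)$ and $v=0$. The set $S$ is invariant under a simultaneous quarter turn of $u$ and $v$.

*The points of $S$.* If $u_1u_2\ne0$, then (5.3) gives $|(Tv)_i|\ge|u_i|-1$, and (5.2) forces equality. So $Tv$ is an integer vector, which implies $v=0$ and $z\in F$. If $u=0$, then $v=(\pm1,\pm1)$, which violates (5.3).

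Up to quarter turns, the remaining points have $u=(0,m+1)$ with $m\ge0$. For them $m^2\le|v|^2\le m^2+1$, and parity gives $|v|^2=m^2+1$. With $a:=v_1+v_2$ and $b:=v_1-v_2$, conditions (5.2) and (5.3) become
$$a\ge0,\qquad|b|\le1,\qquad a^2-2m^2=2-b^2.$$
These Pell equations have $O(\log R)$ solutions with $m\le R$, which gives the asserted bound. They yield infinitely many points of $S$: the equation $m^2-2c^2=-1$ has infinitely many positive solutions, all with $m$ and $c$ odd, and we can take $v=(c,c)$.

*Monotonicity.* By (5.2) we need only compare two points $z,z'\in S\setminus F$. Each has the form
$$u=(m+1)\omega,\qquad Tv=(m+\theta)\omega+\varepsilon\omega^\perp,\qquad0\le\theta\le1,\quad|\varepsilon|\le1/\sqrt2,$$
where $\omega\in\{(\pm1,0),(0,\pm1)\}$ and $\omega^\perp$ is its quarter turn. Since $|u|^2-|v|^2=2m$,
$$2q(z-z')=m+m'-\langle u,u'\rangle+\langle Tv,Tv'\rangle.$$
This is at least $-3/2$ if $\omega'=\omega$, at least $-1/2$ if $\omega'=-\omega$, and at least $m+m'-(m+m'+2)/\sqrt2\ge-\sqrt2$ if $\omega'\perp\omega$. Thus the integer $q(z-z')$ exceeds $-1$, and so it is non-negative.

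*Maximality.* Let $z'\in S^\mu\cap K$. It satisfies (5.2), because $F\subseteq S$. Fix $\omega$ and let $z\in S$ tend to infinity along the corresponding half-axis. Then
$$0\le4q(z-z')=2m\big(1-\langle\omega,u'-Tv'\rangle\big)+O(1).$$
The four choices of $\omega$ give (5.3). Hence $z'\in S$. ■

**Remark 5.1.** For this operator, the range of $A+I$ lies on two lines, apart from four points. By Theorem 4.2 it nevertheless determines a single maximal monotone operator on $\mathbb R^2$. We have not optimized the constant in Theorem 5.1, and we do not know the least possible growth for $n\ge3$.

## References

[1] U. Brehm, *Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$*, Journal of Geometry, 16 (1981), 187-193.

[2] A. C. Eberhard and H. Mohebi, *Maximal abstract monotonicity and generalized Fenchel's conjugation formulas*, Set-Valued and Variational Analysis, 18 (2010), 79-108.

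[3] S. Fitzpatrick, *Representing monotone operators by convex functions*, in Workshop and Miniconference on Functional Analysis and Optimization, Austral. Nat. Univ., Canberra, 1988, 59-65.

[4] Y. García Ramos, J.-E. Martínez-Legaz and S. Simons, *New results on q-positivity*, arXiv:1111.6094.

[5] C. Haase and J. Schicho, *Lattice polygons and the number $2i+7$*, Amer. Math. Monthly, 116 (2009), 151-165.

[6] J.-E. Martínez-Legaz and B. F. Svaiter, *Monotone operators representable by l.s.c. convex functions*, Set-Valued Analysis, 13 (2005), 21-46.

[7] R. R. Meyer, *On the existence of optimal solutions to integer and mixed-integer programming problems*, Mathematical Programming, 7 (1974), 223-235.

[8] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), 341-346.

[9] H. Mohebi, J.-E. Martínez-Legaz and M. Rocco, *Some criteria for maximal abstract monotonicity*, Journal of Global Optimization, 53 (2012), 137-163.

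[10] K. Murota, *Discrete convex analysis*, SIAM, Philadelphia, 2003.

[11] P. Osinenko, *A note on Brehm's extension theorem*, arXiv:1609.00965.

[12] J. E. Reeve, *On the volume of lattice polyhedra*, Proc. London Math. Soc. (3), 7 (1957), 378-395.
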